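# A NOTE ON COMBINING FINITELY MANY LINEAR FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Sacks and Ylvisaker showed that no linear function of order statistics attains Huber's minimax variance over the symmetric distributions with $\int_{-A}^A dF\ge p$, or over the $\varepsilon$-normal model for large $\varepsilon$. We consider combinations of $k$ fixed symmetric linear functions of order statistics, with data-dependent coefficients that converge in probability. In both models, for all $0<p<1$ and $0<\varepsilon<\frac12$, no such combination is minimax. As $k\to\infty$, the least relative excess of maximum asymptotic variance is asymptotic to $C/k^2$. If the components are trimmed means, it is asymptotic to $C^*/k$. Both constants are found explicitly.

**0. Introduction and summary.** A sample of size $n$ is drawn from $F(x-\theta)$, and $\theta$ is to be estimated. Every $F$ in this note is symmetric and has a positive, absolutely continuous density $f$ with finite Fisher information. It ranges over a class $\mathscr F$, which is one of

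$$\mathscr M=\{F\mid F(A)-F(-A)\ge p\},\qquad \mathscr F_\varepsilon=\{F\mid \sup\nolimits_x|F(x)-\Phi(x)|\le\varepsilon\}.$$

Here $A>0$, $0<p<1$, $0<\varepsilon<\frac12$, and $\Phi$ is the standard normal distribution. Let $F_0$ be the least informative member of $\mathscr F$ and $I$ its information. By Huber's theorem [5], the maximum likelihood estimate for $F_0$ has asymptotic variance at most $1/I$ throughout $\mathscr F$. An estimate with this property is called *robust*.

In the contaminated normal model a trimmed mean is robust [6]. Sacks and Ylvisaker [13] found that no linear function of order statistics (LFO) is robust for $\mathscr M$, or for $\mathscr F_\varepsilon$ when $\varepsilon$ exceeds about $.07$. Collins and Wiens [2] established the failure for Lévy neighborhoods, which include Kolmogorov neighborhoods, under general conditions on the center. A rank estimate is robust for $\mathscr F_\varepsilon$ [1], although there are convex classes in which rank estimates and LFO's both fail [14]. Mason [8] found minimax LFO's for a related criterion.

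These negative results on LFO's concern a single weight function. At the other extreme, Sacks [11] obtained full efficiency by estimating the whole weight function. In between lie estimates such as those of Takeuchi [15] and Johns [7], which combine finitely many LFO's with estimated coefficients. Robustness requires efficiency only at $F_0$, so one might expect a few well chosen components to restore it. We show that no finite number does, and we determine how nearly $k$ of them can succeed.

For $0<s\le1$ put $j=\lceil ns/2\rceil$ and $M_n(s)=\frac12(X_{(j)}+X_{(n+1-j)})$. A symmetric LFO is $L_n(H)=\int M_n\,dH$, where $H$ is a finite signed measure on $(0,1]$. It estimates $\theta$ when $H$ has total mass one. Trimmed means correspond to the uniform distributions on intervals $(t,1]$, and atoms of $H$ to pairs of sample quantiles. With

$$Q(s)=F^{-1}(1-s/2),\qquad m(s)=-Q'(s)=\frac1{2f(Q(s))},$$

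the limiting covariance of $n^{1/2}(M_n-\theta)$ is $\min(s,t)m(s)m(t)$. The usual variance formula therefore reads

$$V(H,F)=\int_0^1\Psi^2(s)\,ds,\qquad \Psi(s)=\int_{[s,1]}m\,dH. \tag{0.1}$$

If $H$ has mass one and vanishes near $0$, as it does for all the estimates we construct, $n^{1/2}(L_n(H)-\theta)$ is asymptotically normal with this variance. For other $H$ we adopt (0.1) as the definition of asymptotic variance.

Suppose $H_1,\dots,H_k$ have mass one, and the statistics $\hat w_i$ add to one and converge in probability to constants $w_i(F)$. By Slutsky's theorem, $\sum\hat w_iL_n(H_i)$ has asymptotic variance $V(\sum w_i(F)H_i,F)$. Its maximum over $\mathscr F$ is thus at least

$$R_k=\inf_W\ \sup_{F\in\mathscr F}\ \inf\{V(H,F)\mid H\in W,\ H(0,1]=1\}, \tag{0.2}$$

where $W$ runs through the linear spaces of signed measures of dimension at most $k$. Define $R_k^*$ in the same way, with $W$ spanned by at most $k$ trimmed means. Our result is that, for each of the models above,

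$$\lim_{k\to\infty}k^2(IR_k-1)=C,\qquad \lim_{k\to\infty}k(IR_k^*-1)=C^*, \tag{0.3}$$

with the positive constants given in (1.4) and (1.5). In particular $R_k>1/I$ for every $k$. For $\mathscr M$, if $\alpha\in(0,\pi/2)$ solves $p=1-\cos^2\alpha/(1+\alpha\tan\alpha)$, then

$$C=\frac1{3\alpha}\Big(\int_0^\alpha\sec^{2/3}t\,dt\Big)^3,\qquad C^*=\frac2\alpha\Big(\int_0^\alpha\tan^{1/2}t\,dt\Big)^2 .$$

We do not evaluate $R_k$ for fixed $k$. Also, (0.2) does not cover weight functions selected from a family with infinite-dimensional span, as happens when a trimming proportion is estimated.

Section 1 proves the upper bounds in (0.3) by means of explicit estimates. Section 2 proves the lower bounds. The main step there is a repeated use of the theorem of Hobby and Rice [4], proved by way of the Borsuk–Ulam theorem. A single use is a standard method for bounding widths from below (see [10]), and would give half of $C$. The repetitions supply the other half.

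**1. Nearly robust estimates.** We take the following description of $F_0$ from Section 9 of [5] and Section 1 of [13]. There are numbers $0<a\le b<\infty$ and $0<\alpha<\pi/2$ such that $\psi=-f_0'/f_0$ is odd and continuous, with

$$\psi(x)=\begin{cases}(2\alpha/a)\tan(\alpha x/a)&\text{if }0\le x\le a,\\ x&\text{if }a<x\le b,\\ \psi(b)&\text{if }x>b.\end{cases} \tag{1.1}$$

For $\mathscr M$, $a=b=A$ and $F_0(A)-F_0(-A)=p$. For $\mathscr F_\varepsilon$, $\psi(a)\le a$, and $F_0=\Phi-\varepsilon$ and $f_0=\Phi'$ on $[a,b]$. In that model $a=b$ exactly when $\varepsilon\ge\varepsilon_0\approx.03$.

Two properties of the models will be needed.

(i) Every $F\in\mathscr F$ satisfies $F\ge F_0$ on $[a,b]$.

(ii) Given a compact set $S\subset(0,a)$, the class $\mathscr F$ contains every $F$ which agrees with $F_0$ for $|x|\notin S$ and is sufficiently close to $F_0$ in the uniform norm.

Only (ii) for $\mathscr F_\varepsilon$ requires an argument. Strict convexity gives $\psi(x)<x$ on $(0,a)$, so $f_0/\Phi'$ increases there to the value $1$. Hence $\Phi-F_0$ increases strictly from $0$ to $\varepsilon$ on $[0,a]$, and (ii) follows.

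Let $Q_0$ be the function $Q$ belonging to $F_0$, and define $q\ge q_1$ by $Q_0(q)=a$, $Q_0(q_1)=b$. Put

$$g(s)=2f_0(Q_0(s)),\qquad \chi(s)=g'(s)=\psi(Q_0(s)).$$

Then $g(0+)=0$, while $\chi$ is bounded and nonincreasing with $\chi(1)=0$. On $[0,a]$ we have $f_0(x)=f_0(0)\cos^2(\alpha x/a)$, so $2f_0\psi'$ has the constant value $\lambda=4\alpha^2f_0(0)/a^2$. On $[q,1]$, therefore, $g$ is smooth and $\kappa=-\chi'$ satisfies

$$\kappa=\lambda/g^2,\qquad \int_q^1\kappa g=\lambda\int_q^1\frac1g=\lambda a. \tag{1.2}$$

Since $-g\chi'=1$ on $(q_1,q)$, an integration by parts gives

$$I=\int_0^1\chi^2=\lambda a+q-q_1. \tag{1.3}$$

Set $\rho=\lambda a/I$, which is $1$ when $a=b$. The constants in (0.3) are

$$C=\frac1{6I}\Big(\int_q^1\kappa^{2/3}\Big)^3=\frac\rho{3\alpha}\Big(\int_0^\alpha\sec^{2/3}t\,dt\Big)^3, \tag{1.4}$$

$$C^*=\frac1I\Big(\int_q^1(\chi\kappa)^{1/2}\Big)^2=\frac{2\rho}\alpha\Big(\int_0^\alpha\tan^{1/2}t\,dt\Big)^2. \tag{1.5}$$

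The second forms come from the substitution $t=\alpha Q_0(s)/a$.

Our two constructions begin in the same way. Fix a positive continuous probability density $\xi$ on $[q,1]$. Choose $q=s_0<\dots<s_{k-1}=1$ so that each cell $P_i=(s_{i-1},s_i]$ has $\xi$-measure $1/(k-1)$. For $F\in\mathscr F$ write

$$\chi_i=\chi(s_i),\qquad c_i=\chi_{i-1}-\chi_i=\int_{P_i}\kappa,\qquad \mu_i=\int_{P_i}m,\qquad d=a-Q(q).$$

By (i), $0\le d<a$, and $\sum\mu_i=a-d$. Both $c_i$ and the length $|P_i|$ are $O(k^{-1})$. All $O$-terms in this section are uniform in $i$ and in $F\in\mathscr F$.

We use measures $dH=h\,ds$, not yet normalized, for which

$$h=0\ \text{ on }(0,q_1],\qquad h=1\ \text{ on }(q_1,q],\qquad \int_{P_i}hm=c_i\ \text{ for all }i. \tag{1.6}$$

With $\Psi$ as in (0.1), the last condition says that $e=\Psi-\chi$ vanishes at every $s_i$. Put $J=2\int_0^1h-\int_0^1\Psi^2$. If $J>0$, then $\int h>0$, and $(\int h-\int\Psi^2)^2\ge0$ yields

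$$V\big(H/{\textstyle\int h},\,F\big)\le1/J. \tag{1.7}$$

By (1.3),

$$J=I-T+2\int_q^1h-2\lambda a-\int_q^1(\Psi^2-\chi^2),\qquad T=\int_0^q(\Psi^2-\chi^2). \tag{1.8}$$

There is a constant $\lambda_1<\lambda$, depending only on the model, such that

$$T\le2\lambda_1d+\lambda d^2/a. \tag{1.9}$$

Indeed, if $a=b$, then $T=0$ and we take $\lambda_1=0$. If $a<b$, then $\Psi=Q+d$ and $\chi=Q_0$ on $[q_1,q]$, and both functions are constant on $(0,q_1]$. Thus (i) gives $0\le\Psi\le\chi+d$ on $(0,q]$, whence $T\le2g(q)d+qd^2$. Strict convexity and $\psi(a)=a$ imply $\psi'(a-)>1$. Consequently

$$qa=q\chi(q)\le g(q)<g(q)\psi'(a-)=\lambda,$$

and (1.9) holds with $\lambda_1=g(q)$.

PROPOSITION 1. *For each of the models $\mathscr M$ and $\mathscr F_\varepsilon$, $\limsup k^2(IR_k-1)\le C$.*

PROOF. Take $\xi$ proportional to $\kappa^{2/3}$, and put $\bar\chi_i=\frac12(\chi_{i-1}+\chi_i)$. Let $W$ be spanned by the following $k$ weight functions. For $1\le i\le k-1$, $h_i$ is $\kappa$ on $P_i$ and $0$ elsewhere. The function $h_0$ is $0$ on $(0,q_1]$, is $1$ on $(q_1,q]$, and is given on $P_i$ by

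$$h_0(s)=\kappa(s)\,\big(2g(s)-\bar\chi_is\big).$$

None of these depends on $F$. Given $F$, the function $h=h_0+\sum w_ih_i$ satisfies (1.6) when

$$w_i=\Big(c_i-\int_{P_i}h_0m\Big)\Big/\int_{P_i}\kappa m. \tag{1.10}$$

On $P_i$ we then have $h=\kappa(2g-\ell)$, where $\ell(s)=\bar\chi_is-w_i$.

The first step is an identity for $J$. Let $\omega_i(y)=(\chi_{i-1}-y)(y-\chi_i)$. On $P_i$,

$$\Psi^2-\chi^2=2\bar\chi_ie+\omega_i(\chi)-\omega_i(\Psi).$$

Now $\ell'=\bar\chi_i$, $e'=\kappa-hm$, and $e$ vanishes at the ends of $P_i$. So

$$\bar\chi_i\int_{P_i}e=\int_{P_i}\ell\,(hm-\kappa)=\int_{P_i}\kappa\,[g^2-(g-\ell)^2]\,m-\int_{P_i}(2\kappa g-h).$$

Summing over $i$, and using (1.2) and (1.8), we obtain

$$J=I-\Delta+\sum_i\int_{P_i}\omega_i(\Psi)+(2\lambda d+2Z-T), \tag{1.11}$$

where

$$\Delta=\sum_i\int_{P_i}\omega_i(\chi),\qquad Z=\int_q^1\kappa(g-\ell)^2m.$$

Consider the sum in (1.11). The function $2g-\ell$ is positive somewhere in $P_i$, because $\int_{P_i}hm>0$, and its derivative $2\chi-\bar\chi_i$ is uniformly bounded. Hence the negative part $h^-$ is $O(k^{-1})$, and

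$$\nu_i=\int_{P_i}h^-m=O(\mu_i/k).$$

Integrating $hm$ from either end of $P_i$ shows that $\chi_i-\nu_i\le\Psi\le\chi_{i-1}+\nu_i$ there. Therefore $\omega_i(\Psi)\ge-\nu_i(c_i+\nu_i)$. Since $\sum\mu_i\le a$,

$$\sum_i\int_{P_i}\omega_i(\Psi)\ge-O(k^{-3}). \tag{1.12}$$

Next, $hm$ and $\kappa$ have the same integral over each cell, $g$ varies by $O(k^{-1})$ on a cell, and $\int_q^1|h|m=\sum(c_i+2\nu_i)=O(1)$. Thus $\int_q^1ghm=\lambda a+O(k^{-1})$, and

$$\int_q^1\kappa g(g-\ell)m=\int_q^1ghm-\lambda(a-d)=\lambda d+O(k^{-1}).$$

As $\int_q^1\kappa g^2m\le\lambda a$, the Schwarz inequality gives $Z\ge\lambda d^2/a-O(d/k)$. Together with (1.9), this shows that for large $k$ and all $F\in\mathscr F$,

$$2\lambda d+2Z-T\ge d\,[\,2(\lambda-\lambda_1)-O(k^{-1})\,]\ge0. \tag{1.13}$$

Finally, $\Delta$ does not depend on $F$. Since $\kappa$ is positive and continuous,

$$\int_{P_i}\omega_i(\chi)\sim\tfrac16\kappa^2(s_i)|P_i|^3\sim\tfrac16\Big(\int_{P_i}\kappa^{2/3}\Big)^3$$

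uniformly in $i$. Our choice of $\xi$ then gives $\Delta\sim IC/k^2$. By (1.11)–(1.13), $J\ge I-\Delta-O(k^{-3})$ on $\mathscr F$, and (1.7) completes the proof.

PROPOSITION 2. *For each of the models $\mathscr M$ and $\mathscr F_\varepsilon$, $\limsup k(IR_k^*-1)\le C^*$.*

PROOF. Satisfy (1.6) by taking $h=c_i/\mu_i$ on $P_i$. Then $H$ is in the span of the trimmed means with $t=q_1,s_0,\dots,s_{k-2}$. Two applications of the Schwarz inequality give

$$\int_q^1h=\sum\frac{c_i|P_i|}{\mu_i}\ge\frac{\big(\int_q^1\kappa^{1/2}\big)^2}{a-d}=\frac{\lambda a^2}{a-d}\ge\lambda\Big(a+d+\frac{d^2}a\Big).$$

On $P_i$ we have $|e|\le c_i$. Since $g$ increases and $h>0$,

$$\int_{P_i}\chi e=\int_{P_i}g\,(hm-\kappa)\le\int_{P_i}(g(s_i)-g)\kappa .$$

Writing $\Psi^2-\chi^2=2\chi e+e^2$ in (1.8) and using (1.9), we find

$$J\ge I-2\sum_i\int_{P_i}(g(s_i)-g)\kappa-O(k^{-2})=I-\frac1k\int_q^1\frac{\chi\kappa}\xi+o(k^{-1})$$

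uniformly on $\mathscr F$. Apply (1.7) with $\xi$ proportional to $(\chi\kappa)^{1/2}+\eta$, and then let $\eta\downarrow0$. This proves the proposition.

Both bounds are achieved by estimates which require no knowledge of $F$. The coefficients (1.10) and $c_i/\mu_i$ are continuous functions of finitely many integrals $-\int_{P_i}y\,dQ$ with $y$ smooth. Replace $Q(s)$ by the half-range $\frac12(X_{(n+1-j)}-X_{(j)})$, $j=\lceil ns/2\rceil$, which is free of $\theta$ and uniformly consistent on $[q,1]$. Integration by parts shows that the resulting coefficients are consistent. If $\hat H$ is the measure they define, $L_n(\hat H)/\hat H(0,1]$ is translation equivariant and asymptotically normal, with the variance bounded in (1.7). (Use the median if a denominator vanishes.)

The constants for three $\varepsilon$-normal models follow, with $\alpha$ taken from [13].

| $\varepsilon$ | $\alpha$ | $C$ | $C^*$ |
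|---|---|---|---|
| .25 | .507 | .09 | .24 |
| .10 | .693 | .19 | .46 |
| .05 | .779 | .25 | .59 |

**2. Non-robustness of finite combinations.** We must now produce, for a given $W$, one distribution which is unfavorable to all of its members.

Fix a nondegenerate compact interval $K\subset(q,1)$ and divide it into $N$ *blocks* $K_1,\dots,K_N$ of equal length. Call a function $r$ on $(0,1]$ *admissible* if it is positive, infinitely differentiable, and equal to $1$ outside a compact subset of the interior of $K$. For such an $r$ put

$$D(s)=\int_s^1(r-1)\kappa,\qquad q\le s\le1. \tag{2.1}$$

Also let

$$B_N=\sum_{j=1}^N\big(\max_{K_j}\kappa\big)^{-1/3}\int_{K_j}\kappa ,$$

so that $B_N\to\int_K\kappa^{2/3}$ as $N\to\infty$. The first lemma shows that a limited number of linear conditions on $r$ cannot force $D$ to be very small.

LEMMA 1. *Let $H_1,\dots,H_M$ be finite signed measures on $K$, among which are the $N$ measures $\kappa1_{K_j}\,ds$. For every $\eta>0$ there is an admissible $r$ such that*

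$$\int_K(r-1)\,dH_i=0\quad(1\le i\le M),\qquad \int_KD^2\ge\frac{B_N^3}{6(M+N)^2}-\eta. \tag{2.2}$$

PROOF. Starting from $r_0=1$, we construct admissible functions $r_t\le2^t$ which satisfy the $M$ equations. Let $D_t$ correspond to $r_t$ by (2.1). We shall arrange that

$$\int_KD_{t+1}^2\ge\int_KD_t^2+2^{-t}\Big(\frac{B_N^3}{12(M+N)^2}-\frac\eta4\Big). \tag{2.3}$$

Summation then proves the lemma, with $r=r_t$ for a large $t$.

Suppose $r_t$ has been found. For $y=(y_0,\dots,y_M)$ on the unit sphere $S^M$, cut $K$ into consecutive intervals of lengths $|K|y_0^2,\dots,|K|y_M^2$. Let $\sigma_y$ equal $\operatorname{sgn}y_i$ on the $i$th interval and $0$ off $K$, and set

$$E_y(s)=\int_s^1\sigma_yr_t\kappa .$$

The cuts and the block endpoints divide $K$ into at most $M+N$ intervals $P$. If $P\subset K_j$, then $E_y$ is monotone on $P$, changes there by $c_P=\int_Pr_t\kappa$, and satisfies $|E_y'|\le\gamma_P$, where $\gamma_P=2^t\max_{K_j}\kappa$. Hence

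$$\int_PE_y^2\ge\frac1{\gamma_P}\int_PE_y^2|E_y'|\ge\frac{c_P^3}{12\gamma_P}.$$

Because $\int_{K_j}r_t\kappa=\int_{K_j}\kappa$, we have $\sum_Pc_P\gamma_P^{-1/3}=2^{-t/3}B_N$. Hölder's inequality now gives

$$\int_KE_y^2\ge\frac{2^{-t}B_N^3}{12(M+N)^2}\qquad\text{for every }y\in S^M. \tag{2.4}$$

The map $y\mapsto\sigma_y$ is odd and continuous into $L_1$, so its range is compact. Convolve $\sigma_y$ with a smooth, compactly supported probability density. Multiply the result by a smooth function $\zeta$, with $0\le\zeta<1$ and with support in the interior of $K$, and call the product $\tilde\sigma_y$. By compactness, the density and $\zeta$ can be chosen independently of $y$ so that $\sup_y\int|\tilde\sigma_y-\sigma_y|$ is arbitrarily small. Choose them so that $\tilde E_y(s)=\int_s^1\tilde\sigma_yr_t\kappa$ satisfies (2.4) with a loss of at most $2^{-t}\eta/4$.

The map $y\mapsto\tilde\sigma_y$ is odd and continuous in the uniform norm. Therefore

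$$y\mapsto\Big(\int_K\tilde\sigma_yr_t\,dH_i\Big)_{i=1}^M$$

is an odd continuous map from $S^M$ to $\mathbb R^M$. By the Borsuk–Ulam theorem it has a zero $y$. Replacing $y$ by $-y$ if necessary, we may assume $\int_KD_t\tilde E_y\ge0$.

Put $r_{t+1}=r_t(1+\tilde\sigma_y)$. This function is admissible, is at most $2^{t+1}$, and satisfies the $M$ equations. Since $D_{t+1}=D_t+\tilde E_y$, (2.3) holds, and the lemma is proved.

The next lemma converts an admissible $r$ into a member of $\mathscr F$.

LEMMA 2. *Let $r$ be admissible, and let $z$ be smooth with support in the interior of $K$. Suppose that*

$$\int_K\frac r{g+z}=\int_K\frac1g. \tag{2.5}$$

*If $\sup|D|$ and $\sup|z|$ are below a positive bound depending only on $K$ and the model, there is an $F\in\mathscr F$ such that*

$$V(H,F)\ge1\Big/\int_0^1(\chi+z')^2 \tag{2.6}$$

*for every $H$ of mass one with $\int(r-1)\,dH=0$.*

PROOF. For small $z$ the function $G=g+z$ is positive. Define the symmetric distribution $F$ by $m=r/G$ and $Q(s)=\int_s^1m$. By (2.5), $Q=Q_0$ off $K$. Thus $F=F_0$ for $|x|\notin Q_0(K)$, and $f$ is smooth and positive on $(0,a)$. In particular $F$ has finite information.

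For $s\in K$, (1.2) and an integration by parts give

$$Q(s)-Q_0(s)=\int_s^1r\Big(\frac1G-\frac1g\Big)+\frac1\lambda\Big(g(s)D(s)+\int_s^1\chi D\Big).$$

Since $\int_Kr\kappa=\int_K\kappa+D(q)$ is bounded, the right side is $O(\sup|z|+\sup|D|)$. Also $\sup|F-F_0|\le f_0(0)\sup|Q-Q_0|$. Property (ii) therefore puts $F$ in $\mathscr F$.

The function $m(t)\int_0^t|G'|$ is bounded, being equal to $1$ to the left of $K$. So Fubini's theorem applies, and

$$\int_0^1G'\Psi\,ds=\int Gm\,dH=\int r\,dH=1.$$

The Schwarz inequality gives (2.6), which proves the lemma.

To solve (2.5) we use the identity $\lambda/(g+z)=\lambda/g-\kappa z+\kappa z^2/(g+z)$, together with $r\kappa=-(\chi+D)'$. They show that (2.5) is equivalent to the vanishing of

$$\Lambda(z)=\lambda\int_K\frac{r-1}g-\int_K(\chi+D)z'+\int_K\frac{r\kappa z^2}{g+z}. \tag{2.7}$$

Fix a smooth function $v$, with support in the interior of $K$, for which

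$$\int\chi v'=\int\kappa v=1.$$

From now on $N=\lceil k^{1/2}\rceil$. The $O$- and $o$-terms may depend on $K$ and $v$, but they are uniform in $W$.

PROPOSITION 3. *For each of the models $\mathscr M$ and $\mathscr F_\varepsilon$, $k^2(IR_k-1)\to C$. Moreover $R_k>1/I$ for every $k$.*

PROOF. Let $W$ be spanned by $k$ measures. Apply Lemma 1, with $\eta=k^{-3}$, to their restrictions to $K$ together with the measures

$$\kappa1_{K_j}\,ds,\qquad s\kappa1_{K_j}\,ds\quad(1\le j\le N),\qquad g^{-1}1_K\,ds. \tag{2.8}$$

Here $M=k+2N+1\sim k$. Writing $\delta^2=\int_KD^2$, we get

$$\delta^2\ge\frac{1-o(1)}{6k^2}\Big(\int_K\kappa^{2/3}\Big)^3. \tag{2.9}$$

The first set of conditions from (2.8) makes $D$ vanish at all block endpoints and off $K$. Since $r>0$, it also gives $|D|\le\int_{K_j}\kappa$ on $K_j$. Thus $\sup|D|$ and $\delta$ are $O(N^{-1})$. After integration by parts, the other conditions become

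$$\int_{K_j}D=0\quad(1\le j\le N),\qquad \int_K\chi D=0. \tag{2.10}$$

Let $u(s)=\int_q^sD$ for $s\ge q$, and $u=0$ on $(0,q)$. Then $u$ is smooth, has its support in the interior of $K$, and vanishes at the block endpoints. The Schwarz inequality on each block gives $\sup u^2\le\delta^2/N$.

Take $z=u+\tau v$ with $-2\delta^2\le\tau\le0$. Then $\sup z^2=O(\delta^2/N)$, and (2.7) and (2.10) give

$$\Lambda(z)=-\delta^2-\tau+O(\delta^2/N).$$

For large $k$ this continuous function of $\tau$ changes sign. It therefore has a zero, at which $\tau=-\delta^2(1+O(N^{-1}))$. For this $\tau$, using (2.10) again,

$$\int_0^1(\chi+z')^2=I+2\tau+\int_K(D+\tau v')^2=I-\delta^2\big(1+O(N^{-1})\big).$$

Every $H\in W$ satisfies $\int(r-1)\,dH=0$. So Lemma 2 supplies one $F\in\mathscr F$ at which every $H\in W$ of mass one has

$$IV(H,F)-1\ge(1-o(1))\,\delta^2/I.$$

By (2.9), $\liminf k^2(IR_k-1)\ge(\int_K\kappa^{2/3})^3/(6I)$. Let $K$ increase to $(q,1)$ and combine the result with Proposition 1 to obtain the limit. The last assertion follows because $C>0$ and $R_k$ is nonincreasing in $k$.

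PROPOSITION 4. *For each of the models $\mathscr M$ and $\mathscr F_\varepsilon$, $k(IR_k^*-1)\to C^*$.*

PROOF. Let $W$ be spanned by $k$ trimmed means. Their trimming points and the block endpoints divide $K$ into at most $k+N$ intervals $P$. Consider admissible functions $r$ with $\int_Pr=|P|$ for every $P$. They satisfy $\int(r-1)\,dH=0$ for $H\in W$. They also satisfy $|\int_s^1(r-1)|\le1/N$, so integration by parts shows that $\sup|D|$ and

$$\beta=\lambda\int_K\frac{1-r}g$$

are $O(N^{-1})$.

Let $s_P$ be the right endpoint of $P$. By concentrating the mass of $r$ on each $P$ near $s_P$, we can bring $\beta$ arbitrarily close to

$$\sum_P\int_P\Big(\frac\lambda{g}-\frac\lambda{g(s_P)}\Big)\ \ge\ \frac12\sum_P|P|^2\min_P(\chi\kappa)\ \ge\ \frac{\big(\sum_P|P|\min_P(\chi\kappa)^{1/2}\big)^2}{2(k+N)}.$$

The first inequality uses $(\lambda/g)'=-\chi\kappa$. We may therefore choose $r$ so that

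$$2\beta\ge\frac{1-o(1)}k\Big(\int_K(\chi\kappa)^{1/2}\Big)^2. \tag{2.11}$$

Take $z=\tau v$ with $-2\beta\le\tau\le0$. Now (2.7) reads $\Lambda(z)=-\beta-\tau+O(\beta/N)$, which vanishes at some $\tau=-\beta(1+O(N^{-1}))$. For this value,

$$\int_0^1(\chi+z')^2=I+2\tau+O(\tau^2)=I-2\beta\big(1+O(N^{-1})\big).$$

Apply Lemma 2 and (2.11), and let $K$ increase to $(q,1)$. This gives $\liminf k(IR_k^*-1)\ge C^*$. Proposition 2 gives the reverse bound, and (0.3) is proved.

The constant $C$ can be compared with a classical one. If $F_0$ is known and $\theta$ is estimated from $k$ optimally spaced pairs of sample quantiles, the information lost is the squared error of a best step-function approximation to $\chi$. Eubank [3] treated such spacing problems by the design theory of Sacks and Ylvisaker [12]. When $a=b$, the usual asymptotic expression for this loss is $(\int_q^1\kappa^{2/3})^3/(12k^2)$, which is half of $IC/k^2$. In that case the best $k$ LFO's guarantee over the whole model what about $k/\sqrt2$ pairs of quantiles achieve at $F_0$ alone.

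The factor two is visible in (1.11). The term $\Delta$ is the mean squared error of rounding the score at random, without bias, to one of two adjacent levels, whereas optimal spacing rounds it to the nearest level. The former operation is the dual quantization of Pagès and Wilbertz [9].
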